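\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[sf,bf]{titlesec}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nn}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}[section]

\title{\sffamily\bfseries On Principal Components Regression and\\ One-Sided Random Projections:\\ Exact Constants and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Compressed least squares regresses the response on a few random linear combinations of the predictors. Slawski bounded its bias by the squared Frobenius error of the rank-$r$ truncated SVD, assuming both a Johnson--Lindenstrauss property and a restricted isometry property in dimension $r$. We show that the first assumption can be dropped, that the upper half of the second can be relaxed to a trace bound, and that the bias is nevertheless smaller by a factor of order $r$. Bounds of this order have so far relied on two-sided embeddings or on independence of the projections. Our bound is non-asymptotic, and its constant is asymptotically exact for every distortion and every ratio of $r$ to the dimension of the subspaces in the assumption. We also prove a converse. A random matrix attains the optimal order of the worst-case bias on all designs if and only if, after a change of basis, it has bounded second moments and satisfies the lower isometry bound in dimension proportional to its number of columns. The upper isometry bound can fail in every basis.
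\end{abstract}

\section{Introduction}

A linear regression with design matrix $X\in\R^{n\times d}$ can be made smaller by fitting the response on $XR$, where $R\in\R^{d\times k}$ and $k\ll d$. Principal Components Regression (PCR) takes for $R$ the leading right singular vectors of $X$. Compressed least squares (CLS) \cite{MM,Kaban,Thanei} draws $R$ at random without looking at $X$, and so avoids the SVD. Slawski \cite{Slawski} proved that CLS, like PCR, benefits from decaying singular values when $R$ approximately preserves Euclidean norms. However, the CLS fit depends on $R$ only through its range, and it is not evident why norms should have to be preserved. In this paper we identify the property of $R$ that is responsible for the performance of CLS, and we determine how large a bias this property permits.

\vskip1ex
\noindent\emph{Contributions and Related Work.} Let $\Delta_r$ be the difference between $X$ and its best rank-$r$ approximation. The bias bound in \cite{Slawski} is of order $\nn{\Delta_r}_F^2$. Two lines of work improve on it. Cohen, Nelson and Woodruff \cite{CNW} obtain a stronger conclusion, of order $\nn{\Delta_r}_2^2+\nn{\Delta_r}_F^2/r$, for two-sided subspace embeddings. Cama\~no, Epperly, Meyer and Tropp \cite{CEMT} use a weaker assumption, namely isotropy and a lower bound on each fixed subspace, but their conclusion is again of order $\nn{\Delta_r}_F^2$. Limitations of this weaker assumption are the subject of \cite{TW}.

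We show that a one-sided assumption already gives the order $\nn{\Delta_r}_F^2/r$ (Theorem \ref{theo:main}), and we find the exact asymptotic constant, which has three regimes (Theorem \ref{theo:sharp}). We then show that the assumption is necessary for a bias of the optimal order (Theorem \ref{theo:converse} and Corollary \ref{coro:iff}), whereas two-sided norm preservation is not (Proposition \ref{prop:separation}). The entries of $R$ may be dependent in an arbitrary way.

Our proof tests $R$ on an auxiliary random subspace. This is a Gaussian relative of Maurey's empirical method, which Oliveira \cite{Oliveira} used to transfer lower bounds on quadratic forms from sparse vectors to all vectors. His hypothesis concerns all sparse vectors at once, while ours holds for one subspace at a time and only with some probability. The change of basis in the converse is the subspace version \cite{AMR} of the normalization of Tyler \cite{Tyler} and Forster \cite{Forster}.

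\vskip1ex
\noindent\emph{Outline.} The setting and the known bounds are collected in \S\ref{sec:background}. The main theorem and its sharpness are the subject of \S\ref{sec:main}. In \S\ref{sec:further} we turn to necessity and to a bound that can be computed from $XR$. Open points are listed in \S\ref{sec:conclusion}. Proofs are deferred to the appendix.

\vskip1ex
\noindent\emph{Notation.} The Frobenius and spectral norms of a matrix $M$ are $\nn{M}_F$ and $\nn{M}_2$, and its decreasingly ordered singular values are $\sigma_j(M)$. The orthogonal projections onto $\range(M)$ and onto a subspace $\mc V$ are $P_M$ and $P_{\mc V}$. We write $\preceq$ for the semidefinite order and $\wedge,\vee$ for minimum and maximum.

\section{Background}\label{sec:background}

\subsection{General setting}

We use the fixed design model of \cite{Slawski}. One observes $y=f+\xi\in\R^n$, where $f$ is deterministic and $\xi$ has mean zero and covariance $\sigma^2I$. Let $w^*$ be the solution of $Xw=P_Xf$ of least norm. The matrix $R$ is independent of $\xi$, and we put
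\[
X_R=XR,\qquad E_R=(I-P_{X_R})X .
\]
Given $R$, the least squares fit $P_{X_R}y$ has excess risk
\begin{equation}\label{eq:risk}
\mc E(R)=\frac1n\E\big[\nn{Xw^*-P_{X_R}y}_2^2\,\big|\,R\big]
=\frac{\nn{E_Rw^*}_2^2}{n}+\sigma^2\frac{\rank(X_R)}{n}.
\end{equation}
The first term is the bias. Its supremum over $\nn{w^*}_2\le1$ is $\nn{E_R}_2^2/n$. Bounding the bias by a multiple of $\nn{w^*}_2^2$, on an event that does not depend on $w^*$, is therefore the same as bounding $\nn{E_R}_2^2$.

\subsection{Excess risk of PCR}

Let $X=U\Sigma V^\T$ be the SVD, $\sigma_j=\sigma_j(X)$, and $\alpha^*=V^\T w^*$. For $0\le r\le d\wedge n$, let $V_r$ consist of the first $r$ columns of $V$, and set $\mc T_r(X)=XV_rV_r^\T$ and $\Delta_r=X-\mc T_r(X)$. PCR is the choice $R=V_r$, for which $E_R=\Delta_r$. Hence
\begin{equation}\label{eq:pcr}
\mc E(V_r)\le\frac{\nn{\Delta_rw^*}_2^2}{n}+\sigma^2\frac rn,\qquad
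\nn{\Delta_rw^*}_2^2\le \sigma_{r+1}^2\nn{w^*}_2^2\ \wedge\ \nn{\alpha^*}_\infty^2\nn{\Delta_r}_F^2 .
\end{equation}

\subsection{Existing bounds for CLS}\label{sec:existing}

Theorem 1 of \cite{Slawski}, whose proof builds on \cite{Sarlos}, has two assumptions.
\begin{itemize}
\item[\textbf{(C1)}] For any $2nr$ fixed vectors, $R^\T$ preserves all their squared norms up to factors $1\pm\eps_1/\sqrt r$ with probability at least $1-\delta_1$.
\item[\textbf{(C2)}] For any fixed $r$-dimensional subspace, $R^\T$ preserves the norms of all its elements up to factors $1\pm\eps_2$ with probability at least $1-\delta_2$.
\end{itemize}
It asserts that with probability at least $1-\delta_1-\delta_2$,
\begin{equation}\label{eq:slawski}
\nn{E_R}_F^2\le C_0\nn{\Delta_r}_F^2,\qquad
\mc E(R)\le C_0\nn{w^*}_2^2\frac{\nn{\Delta_r}_F^2}{n}+\sigma^2\frac kn,\qquad
C_0=1+\frac{\eps_1^2}{(1-\eps_2)^4}.
\end{equation}

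More is known for particular distributions. For Gaussian $R$, both norms of $E_R$ are bounded in \cite{HMT}, and the exact worst case of the expected squared Frobenius norm is found in \cite{EW}. For independent columns, bounds on $\nn{E_R}_2$ under weak moment assumptions follow from small-ball estimates for random sections of convex bodies \cite{Mendelson}.

For general $R$, it is shown in \cite{CNW} that two-sided embeddings, with distortion of order $\sqrt\eps$ on subspaces of dimension of order $r$, yield
\begin{equation}\label{eq:cnw}
\nn{E_R}_2^2\le(1+\eps)\sigma_{r+1}^2+\eps\nn{\Delta_r}_F^2/r .
\end{equation}
The argument goes through approximate matrix multiplication and needs both sides of the embedding. The \emph{oblivious subspace injections} of \cite{CEMT} only satisfy $\E[RR^\T]=I$ and, with probability $19/20$ on each fixed $r$-dimensional subspace, $\nn{R^\T v}_2^2\ge a\nn{v}_2^2$. For these, $\nn{E_R}_F^2\le(C/a)\nn{\Delta_r}_F^2$ with constant probability. It was asked in \cite{Simons} whether $a$ close to one gives a factor close to one. Townsend and Wang \cite{TW} give counterexamples when the failure probability may depend only on that of the injection. They recover such a factor when the lower bound holds on $\range(V_r)$ enlarged by each trailing singular vector.

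The following benchmark will be useful. If $k<d$ and $X$ has exactly $k+1$ nonzero singular values, all equal to one, then every $R\in\R^{d\times k}$ has
\begin{equation}\label{eq:benchmark}
\nn{E_R}_2^2=1=\nn{\Delta_r}_F^2/(k+1-r),\qquad 0\le r\le k .
\end{equation}
So $\nn{\Delta_r}_F^2/k$ is the best possible order for a bound that holds for all designs.

\section{Improved Analysis under a One-Sided Condition}\label{sec:main}

\subsection{Assumptions on the random projections}

The first definition is the lower half of \textbf{(C2)}. It is also the definition in \cite{CEMT} with isotropy left out.

\begin{defn}
A random $d$-by-$k$ matrix $R$ is an $(s,a,\delta)$-injection if for every fixed subspace $\mc V\subset\R^d$ of dimension at most $s$,
\[
\p\big(\nn{R^\T v}_2^2\ge a\nn{v}_2^2\ \text{ for all }v\in\mc V\big)\ge1-\delta .
\]
\end{defn}

\noindent Since $a$ can be increased by rescaling $R$, a normalization is required as well.

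\begin{defn}
A random $d$-by-$k$ matrix $R$ is $(b,\delta)$-trace bounded if for every fixed matrix $M$ with $d$ columns,
$\p\big(\nn{MR}_F^2\le b\nn{M}_F^2\big)\ge1-\delta$.
\end{defn}

\noindent\textbf{Remark.} The second definition involves neither $s$ nor $n$. On a subspace of dimension $s$ it allows $R^\T$ to stretch some vectors by a factor of order $\sqrt s$.

\subsection{Main result}

\begin{theo}\label{theo:main}
Let $s\ge2$ be an integer, let $0<a<b$, and assume:
\begin{itemize}
\item[\emph{\textbf{(L)}}] $R$ is an $(s,a,\delta_L)$-injection.
\item[\emph{\textbf{(T)}}] $R$ is $(b,\delta_T)$-trace bounded.
\end{itemize}
Put $k_*=(s-1)\,b/(b-a)$. Let $0\le r\le d\wedge n$ and $\ell$ be integers with $r\vee(s-1)\le\ell<k_*$. Then
\begin{equation}\label{eq:master}
\big(\nn{E_R}_F^2\vee\nn{\Delta_r}_F^2\big)+(\ell-r)\nn{E_R}_2^2\ \le\ \frac{k_*}{k_*-\ell}\,\nn{\Delta_r}_F^2
\end{equation}
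with probability at least $1-125\delta_L-6\delta_T$. If $\ell=s-1$, the probability is at least $1-5\delta_L-\delta_T$. On the event \eqref{eq:master},
\begin{equation}\label{eq:frob}
\nn{E_R}_F^2\le\Big(1+\frac{r}{k_*-\ell}\Big)\nn{\Delta_r}_F^2 .
\end{equation}
If $\ell>r$, then on the same event and for all $w^*$,
\begin{equation}\label{eq:spec}
\nn{E_R}_2^2\le\gamma\nn{\Delta_r}_F^2,\qquad
\mc E(R)\le\gamma\nn{w^*}_2^2\frac{\nn{\Delta_r}_F^2}{n}+\sigma^2\frac kn,\qquad
\gamma=\frac{\ell}{(k_*-\ell)(\ell-r)} .
\end{equation}
\end{theo}

\noindent The integer $\ell$ appears only in the analysis and can be chosen to minimize the bound. The next statement shows that \textbf{(T)} is a mild requirement.

\begin{prop}\label{prop:trace}
\begin{itemize}
\item[i)] If $\p(\nn{R^\T v}_2^2>b\nn{v}_2^2)\le\delta$ for every single vector $v$, then $R$ is $(b,5\delta)$-trace bounded.
\item[ii)] If $\E[RR^\T]\preceq I$, then $R$ is $(1/\eta,\eta)$-trace bounded for every $\eta\in(0,1)$. If $R$ is also an $(s,a,\delta)$-injection with $s\ge1$ and $a<1$, then $1/\eta$ can be replaced by $a+(1-a+5\delta)/\eta$.
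\end{itemize}
\end{prop}

\noindent We first apply the theorem in the setting of \cite{Slawski}. The dimension in \textbf{(C2)} stays the same, and \textbf{(C1)} is not assumed.

\begin{coro}\label{coro:C2}
Let \emph{\textbf{(C2)}} hold with $r\ge2$ and $\eps_2\le1/10$. With probability at least $1-155\delta_2$, we have $\nn{E_R}_F^2\le3\nn{\Delta_r}_F^2$ and, for all $w^*$,
\[
\mc E(R)\le\frac{3}{r-1}\,\nn{w^*}_2^2\frac{\nn{\Delta_r}_F^2}{n}+\sigma^2\frac kn .
\]
For any fixed $\eps_2\in(0,1)$ and $r\to\infty$, the risk bound holds with $3/(r-1)$ replaced by
$(1+o(1))\,4\eps_2(1-\sqrt{\eps_2})^{-4}/r$.
\end{coro}

\noindent The second application is to the setting of \cite{CEMT}.

\begin{coro}\label{coro:osi}
Let $R$ be an $(s,a,\delta)$-injection with $s\ge2$, $0<a<1$ and $\E[RR^\T]\preceq I$. Let $\eta\in(0,1)$.
\begin{itemize}
\item[i)] If $r<s$, then with probability at least $1-5\delta-\eta$,
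\[
\nn{E_R}_2^2\le\frac{\nn{\Delta_r}_F^2}{a\eta(s-r)},\qquad
\nn{E_R}_F^2\le\Big(1+\frac{r}{a\eta(s-1)}\Big)\nn{\Delta_r}_F^2 .
\]
\item[ii)] If $r=s$ and $\eps=(1-a+5\delta)/\eta\le1/4$, then $\nn{E_R}_F^2\le(1+4\eps)\nn{\Delta_r}_F^2$ with probability at least $1-125\delta-6\eta$.
\end{itemize}
\end{coro}

\noindent By i), a relative Frobenius error $1+\eps$ does not require $a$ to be close to one. Any fixed $a$ suffices in dimension $s=O(r/\eps)$. Neither part conflicts with \cite{TW}, because of the term $\eta$ in the failure probability.

As an example, it is proved in \cite{CEMT} that the SparseStack matrix, with $k=O(s)$ columns and $O(\log s)$ nonzero entries per row, is an isotropic $(s,1/2,1/20)$-injection. Taking $\eta=1/12$ gives $\nn{E_R}_2^2\le24\nn{\Delta_r}_F^2/(s-r)$ with probability at least $2/3$. For $r\le s/2$ this is the optimal order \eqref{eq:benchmark}, and no estimate of the upper distortion is needed.

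\subsection{Exactness of the constant}

By rescaling $R$ we may take $b=1$. The function $1/\gamma=k_*+r-\ell-k_*r/\ell$ is concave in $\ell$ and has its maximum at $\sqrt{k_*r}$. Let $s\to\infty$ with $r/s\to\varrho>0$, and choose $\ell=(s-1)\vee\lceil\sqrt{k_*r}\,\rceil$. If $\varrho<1/(1-a)$, then $r<\ell<k_*$ for large $s$, and \eqref{eq:spec} becomes
\begin{equation}\label{eq:asymp}
\nn{E_R}_2^2\le\big(\Phi(\varrho,a)+o(1)\big)\frac{\nn{\Delta_r}_F^2}{s},
\end{equation}
where
\[
\Phi(\varrho,a)=
\begin{cases}
\dfrac{1-a}{a(1-\varrho)}, & \varrho\le1-a,\\[2ex]
\big((1-a)^{-1/2}-\varrho^{1/2}\big)^{-2}, & 1-a<\varrho<1/(1-a),\\[1ex]
\infty, & \varrho\ge1/(1-a).
\end{cases}
\]
None of the three expressions can be improved.

\begin{theo}\label{theo:sharp}
Fix $a\in(0,1)$, $\varrho>0$ and $0<\theta<\Phi(\varrho,a)$, and let $s\to\infty$ with $r/s\to\varrho$. For all large $s$ there are a design $X$ with $\Delta_r\neq0$ and a random matrix $R$ with $O(s)$ columns such that $\E[RR^\T]\preceq I$, conditions \emph{\textbf{(L)}} and \emph{\textbf{(T)}} hold with $b=1$ and $\delta_L,\delta_T\to0$, and almost surely
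\[
\nn{E_R}_2^2\ge\theta\,\nn{\Delta_r}_F^2/s .
\]
\end{theo}

\subsection{Comparison of PCR and CLS}

\noindent\textbf{Statistical performance.} Suppose that $\sigma_j^2=Cj^{-q}$ with $q>1$ and $\nn{X}_F^2=nd$. Then $\nn{\Delta_r}_F^2/r\le\sigma_r^2/(q-1)$. If \textbf{(L)} and \textbf{(T)} hold with $s=2r+1$, $k=O(r)$ and $b/a=O(1)$, then $\ell=s-1$ gives $\gamma=O(1/r)$. In this case \eqref{eq:spec} matches, up to a constant, the worst-case risk of PCR over a Euclidean ball. Balancing bias and variance over $r$ gives the order
\[
\big(d\nn{w^*}_2^2\big)^{1/(q+1)}(\sigma^2/n)^{q/(q+1)},
\]
provided the balancing value lies between $1$ and $d\wedge n$. The bounds of \cite{Slawski,CEMT} give at best $(d\nn{w^*}_2^2)^{1/q}(\sigma^2/n)^{(q-1)/q}$. For two-sided embeddings, which include sub-Gaussian matrices, the faster rate also follows from \eqref{eq:cnw}. The new point is that it holds for all injections.

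The two methods can also be compared for an individual $w^*$. Splitting $w^*$ along $\range(V_r)$ and using \eqref{eq:spec},
\[
\nn{E_Rw^*}_2\le\nn{\Delta_rw^*}_2+\sqrt\gamma\,\nn{\Delta_r}_F\nn{V_r^\T w^*}_2
\le(1+\sqrt{r\gamma})\,\nn{\alpha^*}_\infty\nn{\Delta_r}_F .
\]
Thus CLS obeys the $\nn{\alpha^*}_\infty$ bound in \eqref{eq:pcr} up to the factor $(1+\sqrt{r\gamma})^2$. The factor $\nn{w^*}_2^2$ in \eqref{eq:slawski} can exceed $\nn{\alpha^*}_\infty^2$ by a factor of $d\wedge n$.

\vskip1ex
\noindent\textbf{Computational cost.} The estimator is unchanged, but one may now use whichever injection is cheapest to apply. With SparseStack, forming $X_R$ takes $O(\log r)$ operations per nonzero entry of $X$, and the regression takes $O(nr^2)$ more.

\section{Further topics}\label{sec:further}

\subsection{Necessity of the lower bound}

Replacing $R$ by $RT$ with $T$ invertible leaves CLS unchanged, even if $T$ depends on $R$. A converse to Theorem \ref{theo:main} can therefore only concern a suitable basis of $\range(R)$. We assume that $R$ has rank $k$. This can be arranged by exchanging redundant columns, which does not increase the bias.

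\begin{theo}\label{theo:converse}
Let $R\in\R^{d\times k}$ have rank $k$ almost surely. There is a deterministic matrix $\Gamma\succeq0$, depending only on the law of $R$, such that $\widetilde R=R(kR^\T\Gamma R)^{-1/2}$ is almost surely defined, $\E[\widetilde R\widetilde R^\T]\preceq I$, and the following holds. If $m>0$ and $\delta$ satisfy
\begin{equation}\label{eq:weak}
\p\big(\nn{E_R}_2^2\le\nn{X}_F^2/m\big)\ge1-\delta\quad\text{for every design $X$ with $d$ columns},
\end{equation}
then for every integer $1\le s<m$, the matrix $\widetilde R$ is an $(s,a,\delta)$-injection with
\[
a=\Big(\frac{\sqrt m-\sqrt s}{\sqrt m+\sqrt k}\Big)^2 .
\]
\end{theo}

\noindent Together with the upper bound, this characterizes the random matrices that reach the benchmark \eqref{eq:benchmark} up to a constant.

\begin{coro}\label{coro:iff}
Consider any family of random matrices $R\in\R^{d\times k}$ of full column rank, in which $d$ and $k$ may vary. The following are equivalent, with constants that are uniform over the family.
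\begin{itemize}
\item[i)] For every $\delta>0$ there are $c,C>0$ such that $\p(\nn{E_R}_2^2\le C\nn{\Delta_r}_F^2/k)\ge1-\delta$ for all designs $X$ and all $0\le r\le ck$.
\item[ii)] Statement i) holds for $r=0$.
\item[iii)] Each $R$ has a change of basis $\widetilde R=RT$ with $\E[\widetilde R\widetilde R^\T]\preceq I$ such that, for every $\delta>0$, there is $c>0$ for which $\widetilde R$ is a $(\lfloor ck\rfloor,c,\delta)$-injection.
\end{itemize}
\end{coro}

\subsection{Injections vs.~Johnson--Lindenstrauss transforms}

One might suspect that a better change of basis turns every injection into a two-sided embedding, to which \eqref{eq:cnw} would apply. This is false.

\begin{prop}\label{prop:separation}
Let $s\ge24$, $k=16s$, and let $d$ be sufficiently large. There is an $(s,1/8,e^{-s/2})$-injection $R\in\R^{d\times k}$ with $\E[RR^\T]\preceq I$ and the following property. For every $k$-by-$k$ matrix $T=T(R)$, there are fixed canonical basis vectors $v_1,\ldots,v_s$ such that with probability greater than $1/2$,
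\[
\max_i\nn{(RT)^\T v_i}_2^2\ \ge\ \frac{s}{12}\,\min_i\nn{(RT)^\T v_i}_2^2 .
\]
\end{prop}

\noindent For fixed $\eps_1,\eps_2<1$ and large $r=s$, no basis of $\range(R)$ satisfies \textbf{(C1)} or \textbf{(C2)}, even with failure probability $1/2$. Yet by Corollary \ref{coro:iff} the worst-case bias has the optimal order.

\subsection{Assessing the bias from the reduced design}

In \cite[\S4.1]{Slawski}, $\nn{E_R}_F^2$ is estimated by multiplying $X$ with additional random vectors. The first step in the proof of Theorem \ref{theo:main} gives an upper bound on both norms of $E_R$ from the singular values of $X_R$ alone. It does not use \textbf{(T)}.

\begin{prop}\label{prop:certificate}
Let $R$ be an $(s,a,\delta)$-injection with $s\ge1$ and $a>0$. With probability at least $1-5\delta$, simultaneously for all $0\le r\le(s-1)\wedge d\wedge n$,
\begin{equation}\label{eq:certificate}
\big(\nn{E_R}_F^2\vee\nn{\Delta_r}_F^2\big)+(s-r-1)\nn{E_R}_2^2
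\ \le\ \frac1a\sum_{j>r}\sigma_j^2(X_R)\ \le\ \frac1a\nn{\Delta_rR}_F^2 .
\end{equation}
\end{prop}

\noindent In particular, $\nn{E_R}_2^2\le\{a(s-r)\}^{-1}\sum_{j>r}\sigma_j^2(X_R)$, and $r$ may be chosen after inspecting $X_R$.

\section{Conclusion}\label{sec:conclusion}

The worst-case bias of CLS is governed by a lower bound for $R^\T$ on fixed subspaces. After normalization, this bound is necessary and sufficient for the optimal order $\nn{\Delta_r}_F^2/k$, and \eqref{eq:asymp} gives the exact constant that it guarantees. Several points are left open. We do not claim that the constant in \eqref{eq:frob} or the multipliers of $\delta_L$ and $\delta_T$ are optimal. Under stronger assumptions the constants can be smaller. For instance, $C_0$ in \eqref{eq:slawski} is below the factor in \eqref{eq:frob} when \textbf{(C1)} holds with very small $\eps_1$. Theorem \ref{theo:converse} loses a factor of order $m/k$ in $a$, so the characterization does not extend to matrices that are far from optimal. Finally, our conditions concern all designs at once and do not cover column subsampling, whose performance depends on the coherence of $X$.

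\appendix

\section{Auxiliary results}

We use three published facts.
\begin{itemize}
\item[(F1)] A real random variable $Y$ with a log-concave density satisfies $\p(Y\ge\E Y)\ge1/e$. Convolutions of log-concave densities are log-concave. See \cite[\S5]{LV}.
\item[(F2)] Let $G\in\R^{d\times k}$ have i.i.d.~$N(0,1/k)$ entries, and let $\mc V$ be a fixed subspace of dimension at most $s\le k$. With probability at least $1-e^{-s/2}$, we have $\nn{G^\T v}_2\ge(1-2\sqrt{s/k})\nn{v}_2$ for all $v\in\mc V$. See \cite[Theorem II.13]{DS}.
\item[(F3)] The sets $\{g\in\R^k:g^\T Ag\ge c\}$, with $A$ symmetric and $c\in\R$, form a Vapnik--Chervonenkis class. Empirical frequencies of i.i.d.~samples therefore converge to the probabilities uniformly over these sets. See \cite[\S\S2.4, 2.6]{VW}.
\end{itemize}
A version of the first lemma with a smaller constant appears in \cite{HLNZ}.

\begin{lemma}\label{lem:fifth}
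Let $g$ be a standard Gaussian vector, $A$ a symmetric matrix, and $Q=g^\T Ag$. Then $\p(Q\ge\E Q)>1/5$ and $\p(Q\le\E Q)>1/5$.
\end{lemma}

\begin{proof}
Assume $A\ne0$, and let $Q'$ be an independent copy of $Q$. After diagonalizing $A$, the sum $Q+Q'$ is a nontrivial linear combination of independent $\chi_2^2$ variables. These are exponential, so $Q+Q'$ has a log-concave density. By (F1),
\[
\p(Q<\E Q)^2\le\p(Q+Q'<2\E Q)\le1-1/e<(4/5)^2 .
\]
The second claim follows on replacing $A$ by $-A$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $M\in\R^{n\times n}$ be symmetric with eigenvalues $m_1\ge\cdots\ge m_n$. Suppose that for some integer $0\le q\le(s\wedge n)-1$,
\begin{equation}\label{eq:witness}
(s-q-1)\,m_1+\sum_{i=1}^{n-q}m_i>0 .
\end{equation}
Let $Z\in\R^{n\times s}$ have i.i.d.~$N(0,1)$ entries. With probability greater than $1/5$, there is $h\in\range(Z)$ with $h^\T Mh>0$.
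\end{lemma}

\begin{proof}
By rotational invariance we may take $M=\diag(m_1,\ldots,m_n)$. Let $z_1,\ldots,z_n\in\R^s$ be the rows of $Z$. Let $\zeta$ be the projection of $z_1$ onto the orthogonal complement of the last $q$ rows, and put $h=Z\zeta/\nn{\zeta}_2$. Then $h_1^2=\nn{\zeta}_2^2\sim\chi^2_{s-q}$, and $h_i=0$ for $i>n-q$. The rows $z_2,\ldots,z_{n-q}$ are independent of $\zeta$, so $h_2,\ldots,h_{n-q}$ are i.i.d.~$N(0,1)$ and independent of $h_1$. Hence $h^\T Mh$ is distributed as a quadratic form in a standard Gaussian vector. Its mean is the left side of \eqref{eq:witness}, and Lemma \ref{lem:fifth} applies.
\end{proof}

\section{Proof of Proposition \ref{prop:trace}}

For i), fix $M$, let $g$ be standard Gaussian and independent of $R$, and put $Q=g^\T M(RR^\T-bI)M^\T g$. Conditioning on $g$ and applying the assumption to $v=M^\T g$ gives $\p(Q>0)\le\delta$. If $\nn{MR}_F^2>b\nn{M}_F^2$, then $\E[Q\mid R]>0$, and so $\p(Q>0\mid R)>1/5$ by Lemma \ref{lem:fifth}. Therefore $\p(\nn{MR}_F^2>b\nn{M}_F^2)\le5\delta$.

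For ii), let $M\neq0$ and $Y=\nn{MR}_F^2/\nn{M}_F^2$, so that $\E Y\le1$. The first claim is Markov's inequality. If $R$ is an injection, the argument for i), applied to $aI-RR^\T$, gives $\p(Y<a)\le5\delta$. Hence
\[
\E(Y-a)_+=\E Y-a+\E(a-Y)_+\le1-a+5\delta ,
\]
and the second claim is Markov's inequality for $(Y-a)_+$. \qed

\section{Proof of Theorem \ref{theo:main} and Proposition \ref{prop:certificate}}

Step 1 proves Proposition \ref{prop:certificate}. Step 2 shows that \textbf{(L)} extends to larger subspaces when \textbf{(T)} holds. Step 3 combines the two.

\vskip1ex
\noindent\underline{\emph{\textbf{Step 1.}}}
\vskip1ex
\noindent Let $R$ be an $(s,a,\delta)$-injection. Consider the matrix
\[
M=aXX^\T-X_RX_R^\T
\]
with eigenvalues $m_1\ge\cdots\ge m_n$. Let $\mc B$ be the event that \eqref{eq:witness} holds for some $0\le q\le(s\wedge n)-1$. We claim that $\p(\mc B)\le5\delta$.

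Draw $Z$ as in Lemma \ref{lem:witness}, independently of $R$. Let $\mc C$ be the event that some $v\in\range(X^\T Z)$ has $\nn{R^\T v}_2^2<a\nn{v}_2^2$. This subspace has dimension at most $s$, so conditioning on $Z$ gives $\p(\mc C)\le\delta$. For $v=X^\T h$ we have $h^\T Mh=a\nn{v}_2^2-\nn{R^\T v}_2^2$. Lemma \ref{lem:witness} therefore gives $\p(\mc C\mid R)>1/5$ on $\mc B$, and the claim follows.

From now on we work outside $\mc B$. If $E_R\ne0$, a leading left singular vector $u$ of $E_R$ is orthogonal to $\range(X_R)$. Thus $X_R^\T u=0$ and $X^\T u=E_R^\T u$, so $u^\T Mu=a\nn{E_R}_2^2$. In all cases,
\begin{equation}\label{eq:m1}
a\nn{E_R}_2^2\le m_1\vee0 .
\end{equation}
Fix $r$ as in the proposition and put $q=r\wedge\rank(X_R)$. Let $\Pi$ be the projection onto the orthogonal complement of the first $q$ left singular vectors of $X_R$. We show that
\begin{equation}\label{eq:core}
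\tr(\Pi M)+(s-r-1)\,a\nn{E_R}_2^2\le0 .
\end{equation}
If $m_1\le0$, then $\tr(\Pi M)\le0$, and $E_R=0$ by \eqref{eq:m1}. If $q=n$, then $\Pi=0$ and $E_R=0$. In the remaining case, $m_1>0$ and $q\le(s\wedge n)-1$. Since $\Pi$ has rank $n-q$, Ky Fan's maximum principle gives $\tr(\Pi M)\le\sum_{i\le n-q}m_i$. By \eqref{eq:m1} and $q\le r$, the left side of \eqref{eq:core} is at most the left side of \eqref{eq:witness}, which is nonpositive outside $\mc B$.

It remains to identify the terms. We have
\[
\tr(\Pi M)=a\nn{\Pi X}_F^2-\sum_{j>r}\sigma_j^2(X_R).
\]
Since $\Pi\succeq I-P_{X_R}$, we have $\nn{\Pi X}_F\ge\nn{E_R}_F$. Since $(I-\Pi)X$ has rank at most $r$, the Eckart--Young theorem gives $\nn{\Pi X}_F\ge\nn{\Delta_r}_F$. Inserting these into \eqref{eq:core} proves the first inequality in \eqref{eq:certificate}. The second is the Eckart--Young theorem for $X_R$, because $\mc T_r(X)R$ has rank at most $r$ and $X_R-\mc T_r(X)R=\Delta_rR$. This proves Proposition \ref{prop:certificate}.

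\vskip1ex
\noindent\underline{\emph{\textbf{Step 2.}}}
\vskip1ex
\noindent Two-sided restricted isometry constants grow at most linearly with the sparsity level \cite{NT}. The next lemma is a one-sided counterpart for a single subspace.

\begin{lemma}\label{lem:extension}
Assume \emph{\textbf{(L)}} and \emph{\textbf{(T)}} with $s\ge2$ and $a<b$. For every integer $t>s$, the matrix $R$ is a $(t,a_t,25\delta_L+\delta_T)$-injection, where
\[
a_t=b-(b-a)\frac{t-1}{s-1}.
\]
\end{lemma}

\begin{proof}
Since $a_t$ decreases in $t$ and $a_s=a$, it suffices to treat, for each $t>s$, subspaces of dimension exactly $t$. Let the columns of $B\in\R^{d\times t}$ be an orthonormal basis of such a subspace. Put $\Omega=B^\T RR^\T B$, and let $\lambda$ be its smallest eigenvalue, with unit eigenvector $u$. By \textbf{(T)}, $\tr\Omega\le bt$ with probability at least $1-\delta_T$. It is thus enough to show that
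\[
\mc B'=\{\tr\Omega\le bt,\ \lambda<a_t\}
\]
has probability at most $25\delta_L$.

Let $\mc H$ be a uniformly distributed $s$-dimensional subspace of $\R^t$, independent of $R$. Condition on $R$ and write
\[
z=\frac{P_{\mc H}u}{\nn{P_{\mc H}u}_2}=\sqrt\beta\,u+\sqrt{1-\beta}\,\omega,\qquad\beta=\nn{P_{\mc H}u}_2^2 ,
\]
where $\omega$ is a unit vector orthogonal to $u$. The law of $\mc H$ is invariant under orthogonal maps that fix $u$. Hence $\omega$ is uniform on the unit sphere of $u^\perp$ and independent of $\beta$. Moreover, $\beta$ is distributed as $\sum_{i\le s}g_i^2/\sum_{i\le t}g_i^2$ with i.i.d.~standard Gaussian $g_i$. Consider the events
\[
1-\beta\le\frac{t-s}{t}\qquad\text{and}\qquad
\omega^\T(\Omega-\lambda I)\omega\le\frac{\tr\Omega-t\lambda}{t-1}.
\]
Represent $\omega$ as a normalized standard Gaussian vector in $u^\perp$ and clear denominators. Each event then says that a Gaussian quadratic form with mean zero is nonpositive. By Lemma \ref{lem:fifth} and independence, both occur with conditional probability greater than $1/25$.

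The left sides of both inequalities are nonnegative. If both hold and $\mc B'$ occurs, then
\[
z^\T\Omega z=\lambda+(1-\beta)\,\omega^\T(\Omega-\lambda I)\omega
\le\lambda+\frac{t-s}{t-1}(b-\lambda)
=b-\frac{s-1}{t-1}(b-\lambda)<a .
\]
So the unit vector $Bz$ violates the lower bound on the $s$-dimensional subspace $B\mc H$. Conditioning on $\mc H$ and using \textbf{(L)}, such a violation has probability at most $\delta_L$. Thus $\p(\mc B')\le25\delta_L$.
\end{proof}

\noindent\underline{\emph{\textbf{Step 3.}}}
\vskip1ex
\noindent Put $t=\ell+1\ge s$, so that $a_t=b(1-\ell/k_*)>0$. Then $R$ is a $(t,a_t,\delta)$-injection, with $\delta=\delta_L$ if $t=s$ and $\delta=25\delta_L+\delta_T$ otherwise. We apply Proposition \ref{prop:certificate} with $(t,a_t)$ in place of $(s,a)$, and \textbf{(T)} with $M=\Delta_r$. With probability at least $1-5\delta-\delta_T$, the left side of \eqref{eq:master} is at most
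\[
\frac{b}{a_t}\nn{\Delta_r}_F^2=\frac{k_*}{k_*-\ell}\nn{\Delta_r}_F^2 .
\]
This proves \eqref{eq:master} with the stated probabilities.

Write $F=\nn{E_R}_F^2$, $S=\nn{E_R}_2^2$ and $D=\nn{\Delta_r}_F^2$. Subtracting $D$ from \eqref{eq:master} gives
\begin{equation}\label{eq:subtracted}
(F-D)_++(\ell-r)S\le\frac{\ell}{k_*-\ell}\,D .
\end{equation}
Dropping the first term and using \eqref{eq:risk} yields \eqref{eq:spec}. Next,
\[
F=\nn{E_RV_r}_F^2+\nn{(I-P_{X_R})\Delta_r}_F^2\le rS+D .
\]
Therefore
\[
\ell(F-D)=r(F-D)+(\ell-r)(F-D)\le r\big\{(F-D)+(\ell-r)S\big\},
\]
and \eqref{eq:subtracted} yields \eqref{eq:frob}. \qed

\section{Proof of Corollaries \ref{coro:C2} and \ref{coro:osi}}

Under \textbf{(C2)}, condition \textbf{(L)} holds with $s=r$, $a=(1-\eps_2)^2$ and $\delta_L=\delta_2$. By Proposition \ref{prop:trace}~i), condition \textbf{(T)} holds with $b=(1+\eps_2)^2$ and $\delta_T=5\delta_2$. The failure probability in Theorem \ref{theo:main} is then at most $155\delta_2$, and
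\[
k_*=(r-1)\frac{(1+\eps_2)^2}{4\eps_2}.
\]
If $\eps_2\le1/10$, then $k_*\ge3(r-1)$. With $\ell=2(r-1)\ge r$, inequality \eqref{eq:master} gives $F+(r-2)S\le3D$. Since $S\le F$, both explicit bounds follow. For fixed $\eps_2$ and large $r$, the choice $\ell=\lceil\sqrt{k_*r}\,\rceil$ is admissible and gives
\[
\gamma=\frac{1+o(1)}{(\sqrt{k_*}-\sqrt r)^2}=(1+o(1))\frac{4\eps_2}{(1-\sqrt{\eps_2})^4\,r}.
\]

For Corollary \ref{coro:osi}~i), take $b=1/\eta$, $\delta_T=\eta$ and $\ell=s-1$. Then $k_*/(k_*-\ell)=b/a$ and $k_*-\ell\ge(s-1)a/b$. The claims follow from \eqref{eq:master}, $S\le F$ and \eqref{eq:frob}. For ii), Proposition \ref{prop:trace}~ii) allows $b=a+\eps\ge1$ with $\delta_T=\eta$. Then $k_*\ge(r-1)/\eps\ge r/(2\eps)\ge2r$. With $\ell=r$, we obtain $r/(k_*-\ell)\le2\eps/(1-2\eps)\le4\eps$ in \eqref{eq:frob}. \qed

\section{Proof of Theorem \ref{theo:sharp}}

\emph{Construction.} Let $N=s^2$, $d=n=r+N$ and $\tau^2=\theta s$, with $s$ so large that $\tau\ge1$. Put
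\[
X=\diag(\tau^2I_r,\ I_N),\qquad\text{so that}\quad\nn{\Delta_r}_F^2=N .
\]
Let $u_1$ be uniform on $\{\pm r^{-1/2}\}^r\times\{0\}^N$, and let $u_2$ be independent and uniform on $\{0\}^r\times\{\pm N^{-1/2}\}^N$. These are orthogonal unit vectors. A constant $\eta\in(0,(1-a)/4)$, depending only on $a,\varrho,\theta$, will be fixed in \eqref{eq:eta}. Define
\[
h=u_1-\tau u_2,\qquad L=1+1/\eta,\qquad W=I-u_1u_1^\T-u_2u_2^\T+Lhh^\T\succeq0 .
\]
Finally, let $R=\sqrt{1-\eta}\,W^{1/2}G$, where $G\in\R^{d\times k}$ has i.i.d.~$N(0,1/k)$ entries, is independent of $(u_1,u_2)$, and $k=\lceil16s/\eta^2\rceil$.

\vskip1ex
\noindent\emph{The bias.} The vector $x=\tau u_1+u_2$ is orthogonal to $h$, so $Wx=0$ and $R^\T x=0$. Hence $u=X^{-1}x=\tau^{-1}u_1+u_2$ is orthogonal to $\range(X_R)$, and $E_R^\T u=x$. It follows that
\[
\nn{E_R}_2^2\ge\frac{\nn{x}_2^2}{\nn{u}_2^2}=\frac{\tau^2+1}{\tau^{-2}+1}=\tau^2=\theta\,\frac{\nn{\Delta_r}_F^2}{s}.
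\]

\noindent\emph{Condition \textbf{\emph{(T)}}.} We have $W\preceq I+Lhh^\T$, and $\E[hh^\T]=\diag(r^{-1}I_r,\,\theta s^{-1}I_N)$ tends to zero in spectral norm. Thus $\E[RR^\T]=(1-\eta)\E W\preceq I$ for large $s$. Let $\nn{M}_F=1$. By Markov's inequality, $\nn{MW^{1/2}}_F^2\le1+L\nn{Mh}_2^2\le1+\eta/2$ with probability $1-O(1/s)$. Given $W$, the variable $\nn{MW^{1/2}G}_F^2$ has mean $\nn{MW^{1/2}}_F^2$ and variance at most $2/k$ times the square of this mean. By Chebyshev's inequality,
\[
\nn{MR}_F^2\le(1-\eta)(1+\eta/2)^2\le1
\]
with probability $1-O(1/s)$, uniformly in $M$.

\vskip1ex
\noindent\emph{Condition \textbf{\emph{(L)}}.} Let $\mc V$ have dimension at most $s$. For a constant $\mu\in[0,1]$, put
\[
z=u_1-\mu h=(1-\mu)u_1+\mu\tau u_2 .
\]
Then $z=\Lambda^{1/2}\chi$, where $\chi$ is a vector of independent random signs and
\[
\Lambda=\diag\big((1-\mu)^2r^{-1}I_r,\ \mu^2\theta s^{-1}I_N\big).
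\]
The mean $\E\nn{P_{\mc V}z}_2^2=\tr(P_{\mc V}\Lambda)$ is at most the sum $\Lambda_{[s]}$ of the $s$ largest diagonal entries of $\Lambda$. The variance of $\nn{P_{\mc V}z}_2^2$ is at most $2\nn{\Lambda^{1/2}P_{\mc V}\Lambda^{1/2}}_F^2\le2s\nn{\Lambda}_2^2=O(1/s)$. We now choose $\mu$ so that $\limsup\Lambda_{[s]}<1-a$.

If $\varrho\le1-a$, take $\mu=a$. The assumption $\theta<\Phi(\varrho,a)$ gives
\[
a^2\theta<\frac{a(1-a)}{1-\varrho}\le1-a\le\frac{(1-a)^2}{\varrho}.
\]
So for large $s$ the first $r$ entries of $\Lambda$ are the largest, and $r<s$. Consequently
\[
\Lambda_{[s]}\to(1-a)^2+(1-\varrho)a^2\theta<(1-a)^2+a(1-a)=1-a .
\]
If $\varrho>1-a$, take $\mu=1/(1+\sqrt{\varrho\theta})$. Then $(1-\mu)^2/\varrho=\mu^2\theta=(\theta^{-1/2}+\varrho^{1/2})^{-2}$, and
\[
\Lambda_{[s]}\le s\nn{\Lambda}_2\to(\theta^{-1/2}+\varrho^{1/2})^{-2}<1-a .
\]
The last inequality says that $\theta^{-1/2}>(1-a)^{-1/2}-\varrho^{1/2}$, which holds in the second and third regimes because $\theta<\Phi(\varrho,a)$.

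The matrix $\Lambda$ does not involve $\eta$, so we can fix $\eta>0$ with
\begin{equation}\label{eq:eta}
\limsup\Lambda_{[s]}<1-a-4\eta .
\end{equation}
Also $\E\nn{P_{\mc V}u_2}_2^2\le s/N=1/s$. By the inequalities of Chebyshev and Markov, with probability $1-O(1/s)$ uniformly in $\mc V$,
\[
\nn{P_{\mc V}z}_2^2\le1-a-4\eta\qquad\text{and}\qquad\nn{P_{\mc V}u_2}_2^2\le\eta .
\]
On this event let $v\in\mc V$ be a unit vector. Since $u_1=z+\mu h$,
\[
(u_1^\T v)^2\le(1+\eta)(z^\T v)^2+L(h^\T v)^2\le1-a-3\eta+L(h^\T v)^2 .
\]
Hence $v^\T Wv=1-(u_1^\T v)^2-(u_2^\T v)^2+L(h^\T v)^2\ge a+2\eta$. Given $W$, apply (F2) to the subspace $W^{1/2}\mc V$, and note that $(1-2\sqrt{s/k})^2\ge1-\eta$. Outside a further event of probability at most $e^{-s/2}$, all unit vectors $v\in\mc V$ satisfy
\[
\nn{R^\T v}_2^2\ge(1-\eta)^2(a+2\eta)\ge a+2\eta(1-a-2\eta)\ge a .
\]
This proves \textbf{(L)} with $\delta_L\to0$. \qed

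\section{Proof of Theorem \ref{theo:converse} and Corollary \ref{coro:iff}}

\emph{Choice of the basis.} On the compact set $\{\Gamma\succeq0:\tr\Gamma=1\}$, consider
\[
\Psi(\Gamma)=\E\log\frac{\det(R^\T\Gamma R)}{\det(R^\T R)}\in[-\infty,0].
\]
The integrand is nonpositive and upper semicontinuous in $\Gamma$, so $\Psi$ is upper semicontinuous by Fatou's lemma. It is finite at $I/d$. Let $\Gamma$ be a maximizer. Then $R^\T\Gamma R$ is almost surely invertible. Put
\[
W=R(R^\T\Gamma R)^{-1}R^\T=k\widetilde R\widetilde R^\T ,
\]
and note that $W\Gamma W=W$, $R^\T\Gamma W=R^\T$ and $\tr(\Gamma W)=k$. For a unit vector $v$ and $t>0$, maximality and the matrix determinant lemma give
\[
0\ge\Psi\Big(\frac{\Gamma+tvv^\T}{1+t}\Big)-\Psi(\Gamma)=\E\log(1+t\,v^\T Wv)-k\log(1+t).
\]
Divide by $t$ and let $t\downarrow0$. By Fatou's lemma, $\E[v^\T Wv]\le k$. Hence $\E[\widetilde R\widetilde R^\T]\preceq I$.

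The positive semidefinite matrix $\Gamma^{1/2}(kI-\E W)\Gamma^{1/2}$ has trace zero and therefore vanishes. As $\Gamma^{1/2}W\Gamma^{1/2}$ is an orthogonal projection, we obtain
\begin{equation}\label{eq:flat}
k\Gamma=\E[\Gamma^{1/2}W\Gamma^{1/2}]\preceq I .
\end{equation}

\noindent\emph{The lower bound.} Let the columns of $B$ be an orthonormal basis of a subspace $\mc V$ of dimension at most $s$. Set
\[
\eps_0=\frac{\sqrt m-\sqrt s}{\sqrt m+\sqrt k}\in(0,1),\qquad
\kappa=\frac{1}{\eps_0\sqrt{sk}},\qquad
X=\begin{bmatrix}\sqrt\kappa\,B^\T\\ \Gamma^{1/2}\end{bmatrix}.
\]
This design is deterministic, and $\nn{X}_F^2\le1+\kappa s$. By \eqref{eq:weak}, $\nn{E_R}_2^2\le(1+\kappa s)/m$ with probability at least $1-\delta$. We work on this event.

Suppose that some unit vector $v\in\mc V$ has $\eps:=\nn{\widetilde R^\T v}_2<\eps_0$. Define
\[
u=\begin{bmatrix}\kappa^{-1/2}B^\T v\\-\Gamma^{1/2}Wv\end{bmatrix},
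\qquad\text{so that}\qquad X^\T u=v-\Gamma Wv,\qquad\nn{u}_2^2=\kappa^{-1}+k\eps^2 .
\]
Since $R^\T\Gamma W=R^\T$, we have $X_R^\T u=0$, and hence $E_R^\T u=X^\T u$. By \eqref{eq:flat}, $\nn{\Gamma Wv}_2^2\le k^{-1}v^\T W\Gamma Wv=\eps^2$, so $\nn{X^\T u}_2\ge1-\eps$. Therefore
\[
(1-\eps_0)^2<\nn{X^\T u}_2^2\le\nn{E_R}_2^2\nn{u}_2^2
\le\frac{(1+\kappa s)(\kappa^{-1}+k\eps_0^2)}{m}
=\frac{(\sqrt s+\eps_0\sqrt k)^2}{m}=(1-\eps_0)^2 ,
\]
a contradiction. Thus $\nn{\widetilde R^\T v}_2\ge\eps_0\nn{v}_2$ on $\mc V$, which proves Theorem \ref{theo:converse}.

\vskip1ex
\noindent\emph{The corollary.} Clearly i) implies ii). Assume ii) with $C\ge1$, and apply Theorem \ref{theo:converse} with $m=k/C$ and $s=\lfloor m/4\rfloor$. There is nothing to prove if $s=0$. Otherwise $a\ge m/(16k)=1/(16C)$. Since $\widetilde R$ does not depend on $\delta$, statement iii) holds with $c=1/(16C)$.

Assume iii), and let $r\le ck/4$. If $ck<1$, then $r=0$ and $\nn{E_R}_2^2\le\nn{X}_F^2\le\nn{\Delta_0}_F^2/(ck)$. Otherwise $s=\lfloor ck\rfloor\ge ck/2$, so $s-r\ge ck/4$. Since $E_{\widetilde R}=E_R$, Proposition \ref{prop:certificate} and Markov's inequality give
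\[
\nn{E_R}_2^2\le\frac{\nn{\Delta_r\widetilde R}_F^2}{c(s-r)}\le\frac{4}{c^2\delta}\cdot\frac{\nn{\Delta_r}_F^2}{k}
\]
with probability at least $1-6\delta$. As $\delta$ is arbitrary, i) follows. \qed

\section{Proof of Proposition \ref{prop:separation}}

Put $L=s/12\ge2$ and $R=DG$. Here $G\in\R^{d\times k}$ has i.i.d.~$N(0,1/k)$ entries, and $D$ is an independent diagonal matrix with i.i.d.~positive entries, where $D_{jj}^2=L/2$ with probability $1/L$ and $D_{jj}^2=1/2$ otherwise. Then $\E[RR^\T]=\E[D^2]\preceq I$. Given $D$, apply (F2) to $D\mc V$. With probability at least $1-e^{-s/2}$,
\[
\nn{R^\T v}_2^2\ge\tfrac14\nn{Dv}_2^2\ge\tfrac18\nn{v}_2^2\qquad\text{for all }v\in\mc V .
\]

Let $g_j$ be the $j$-th row of $G$ and $e_j$ the $j$-th canonical basis vector, so that $\nn{(RT)^\T e_j}_2^2=D_{jj}^2\nn{T^\T g_j}_2^2$. For a matrix $T$, call the index $j$
\begin{itemize}
\item \emph{high} if $D_{jj}^2=L/2$ and $\nn{T^\T g_j}_2^2\ge\nn{T}_F^2/k$,
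\item \emph{low} if $D_{jj}^2=1/2$ and $\nn{T^\T g_j}_2^2\le\nn{T}_F^2/k$.
\end{itemize}
For fixed $T$, each of these has probability at least $1/(5L)$ by Lemma \ref{lem:fifth}. Apply (F3) separately to the rows with each of the two values of $D_{jj}$. If $d$ is large, then with probability at least $0.9$, simultaneously for all $T$, a fraction of at least $1/(6L)$ of the indices is high and a fraction of at least $1/(6L)$ is low. In particular this holds for $T=T(R)$.

Now draw $j_1,\ldots,j_s$ uniformly from $\{1,\ldots,d\}$, independently of each other and of $R$. They include both a high and a low index with probability at least
\[
0.9\,\big(1-2e^{-s/(6L)}\big)=0.9\,(1-2e^{-2})>1/2 .
\]
By Fubini's theorem, the same is true for some fixed choice of $j_1,\ldots,j_s$. The value of $\nn{(RT)^\T e_j}_2^2$ at a high index is at least $L$ times its value at a low index. The vectors $v_i=e_{j_i}$ therefore have the required property. \qed

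\end{document}
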